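# SEMI-PARAMETRIC CONTEXTUAL PRICING IN THREE EPOCHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider contextual pricing with linear valuations, binary feedback, an unknown $\beta$-Hölder noise tail and strongly uni-modal revenue. Han et al. (2026) obtained regret $\tilde{\mathcal O}(d^4T^{\frac{\beta+1}{2\beta+1}})$ using $\Theta(\log T)$ epochs. For $\beta\ge2$, Fan et al. (2026) then reached $\tilde{\mathcal O}(T^{\frac{2\beta-1}{4\beta-3}}+\sqrt{dT})$, which is optimal in $T$, with a fully sequential policy. We show that for i.i.d. contexts and $\beta\ge5/2$ the same regret is attainable with three epochs, and that two epochs never suffice. More generally, for every $\beta\ge1$ and $M\ge2$, the minimax regret with $M$ epochs has exponent
$$\max\Big\{\frac{2b-1}{4b-3},\ \frac{1-a}{1-a^M}\Big\},\qquad b=\max\{\beta,2\},\quad a=\frac{2b-2}{2b+1}.$$
The algorithm uses one ridge regression and one-dimensional kernel estimates, and it needs no context diversity. We also determine the trade-off for arbitrary context sequences. There, in fixed dimension, $\tilde\Theta(T^{1/(4b-3)})$ epochs are necessary and sufficient for the optimal rate.

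## 1 INTRODUCTION

A seller who posts prices learns about demand only from the sales that those prices produce (Kleinberg & Leighton, 2003). When customers arrive with observable features, a common model makes the valuation linear in the features and leaves the noise law unspecified. The difficulty of this *semi-parametric* problem depends on the smoothness $\beta$ of the noise tail and on the shape of the revenue curve.

Tullii et al. (2024) obtained regret $\tilde{\mathcal O}(T^{2/3})$ for $\beta=1$. Under strong uni-modality, Wang & Chen (2025) obtained $\tilde{\mathcal O}(T^{3/5})$ for $\beta=2$. Han et al. (2026, Theorem 13) covered all $\beta\ge1$: for diverse i.i.d. contexts, their epoch-wise LPSP algorithm has regret of order
$$d^4\log^{5/2}(T)\,T^{\frac{\beta+1}{2\beta+1}}+\mathrm{Poly}(d^\beta,\log T).\tag{1}$$
Gong et al. (2026) have since attained this exponent without uni-modality. With uni-modality and $\beta\ge2$, Fan et al. (2026) lowered it to $\frac{2\beta-1}{4\beta-3}$ and proved that it cannot be lowered further.

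Both later policies give up the epoch structure and keep learning from one round to the next. At the other extreme, the explore-then-commit method of Fan et al. (2024) rarely uses feedback but has the larger exponent $\frac{2\beta+1}{4\beta-1}$. This leaves open how often a seller must look at the sales record to earn the optimal rate.

| Result | Smoothness | Contexts | Regret | Epochs |
|---|---|---|---|---|
| Han et al. (2026) | $\beta\ge1$ | i.i.d., diverse | (1) | $\Theta(\log T)$ |
| Fan et al. (2026) | $\beta\ge2$ | arbitrary | $T^{\rho_*}+\sqrt{dT}$ | unrestricted |
| **Corollary 10** | $\beta\ge5/2$ | i.i.d. | $T^{\rho_*}+\sqrt{dT}$ | $3$ |
| **Corollary 10** | $2<\beta<5/2$ | i.i.d. | $T^{\rho_*}+\sqrt{dT}$ | a constant $M_*(\beta)$ |
| **Corollary 10** | $1\le\beta\le2$ | i.i.d. | $T^{\rho_*}+\sqrt{dT}$ | $\Theta(\log\log T)$ |
| **Theorem 8** | $\beta\ge1$ | arbitrary | $T^{\rho_*}+\sqrt{dT}$ | $\mathcal O(T^{\frac1{4b-3}}+d\log T)$ |

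Table 1: Results under strong uni-modality, with logarithms omitted from the regret. Here $b=\max\{\beta,2\}$ and $\rho_*=\frac{2b-1}{4b-3}$.

### Our contributions

**Optimal Regret in Few Epochs.** Theorem 7 improves (1) in four ways. It uses fewer epochs, it drops the diversity assumption, its dependence on $d$ is additive, and its exponent is smaller for every $\beta\ne2$. For $\beta\ge2$ the regret level is that of Fan et al. (2026). The advance over their result is that, for $\beta>2$, a constant number of updates reaches it.

**The Exact Trade-off.** For every number of epochs we prove a matching lower bound, valid even when update times depend on the data. In particular, for $\beta\ge2$ the exponent of Fan et al. (2024) is exactly the two-epoch minimax exponent. Three epochs attain the optimal rate if and only if $\beta\ge5/2$.

**Arbitrary Contexts.** For arbitrary sequences, fixed $d$ and $M\gtrsim d\log T$, we show that the minimax regret is $\tilde\Theta\big(T^{\rho_*}+T^{\frac{2b+1}{4b-1}}M^{-\frac{4b-4}{4b-1}}\big)$. The two context models thus share one optimal rate but need very different numbers of updates to reach it.

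**Notation.** Constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the constants in Assumptions 1–3. A tilde hides logarithms. We write $\mathrm{clip}$ for projection onto $[0,1]$, $|B|$ for the length of an interval, and $\|x\|_A^2=x^\top Ax$. Throughout, $T\ge3$.

## 2 Problem formulation

**Pricing with Linear Valuations.** In round $t$ the seller sees $\mathsf c_t\in\mathbb R^d$ and posts $p_t\in[0,1]$. The outcome is $y_t=\mathbf 1\{u_t+\xi_t\ge p_t\}$, where $u_t=\mathsf c_t^\top\theta_*$. The noises $\xi_t$ are i.i.d. with tail $g(z)=\mathbb P(\xi_t\ge z)$. The context sequence, the noise sequence and the seller's random seed are independent. With $r(u,p)=p\,g(p-u)$,
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{p\in[0,1]}r(u_t,p)-r(u_t,p_t)\Big].$$

**Epochs.** Outcomes stay hidden until the seller requests an *update*, which reveals all outcomes so far. An *$M$-epoch policy* requests at most $M-1$ updates. Its prices and requests may depend on the contexts seen so far, the revealed outcomes and the seed. Taking $M=T$ imposes no restriction.

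**Assumptions.** The seller knows $T$ and the constants below, but need not know $U$.

**Assumption 1.** *We have $\|\mathsf c_t\|\le C_{\mathsf c}$, $\|\theta_*\|\le C_\theta$ and $\mathbb E\xi_t=0$. All $u_t$ lie in a compact interval $U$, and $u+\xi_t\in[0,1]$ almost surely for every $u\in U$.*

The mean and range conditions make uniform prices unbiased for $u_t$. Han et al. (2026) do not list them, but use them in the pilot analysis of their Appendix B. Fan et al. (2026) state them explicitly.

**Assumption 2** (Smoothness)**.** *Let $\beta\ge1$ and let $\ell$ be the largest integer below $\beta$. The function $g$ has $\ell$ derivatives on $\mathbb R$, all bounded by $L_g$, and $|g^{(\ell)}(z)-g^{(\ell)}(z')|\le L_g|z-z'|^{\beta-\ell}$.*

**Assumption 3** (Strong uni-modality)**.** *There are $0<\sigma_r\le L_r$ such that every $u\in U$ has a price $p^\star(u)\in(0,1)$ with*
$$\tfrac{\sigma_r}2(p-p^\star(u))^2\le r(u,p^\star(u))-r(u,p)\le\tfrac{L_r}2(p-p^\star(u))^2\qquad\text{for all }p\in[0,1].$$

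These assumptions are in force throughout. We call $p-u$ an *offset*, and write $z(u)=p^\star(u)-u$ for the optimal one. For $x\in[0,1]$, let $D(x)=\mathrm{dist}(x,U)$, and let $z(x)$ be the optimal offset of the point of $U$ nearest to $x$. The exponents are
$$b=\max\{\beta,2\},\quad a=\frac{2b-2}{2b+1},\quad S_m=\sum_{j=0}^{m-1}a^j,\quad\rho_*=\frac{2b-1}{4b-3},\quad\rho_M=\max\Big\{\rho_*,\frac1{S_M}\Big\}.$$

**Organization.** Section 3 gives the pilot estimator. Section 4 estimates optimal offsets inside a window, and Section 5 shrinks the windows. Section 6 assembles the algorithm and states the upper and lower bounds. Proofs are in the appendices.

## 3 Pilot estimation phase

As in Fan et al. (2024), we regress outcomes at uniform prices on contexts. Let $\mathcal S$ be a set of rounds, determined by the contexts, in which prices are drawn independently from $\mathrm{Unif}[0,1]$. With $\gamma=C_\theta+\sqrt{2\log T}$, put
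$$A=I_d+\sum_{s\in\mathcal S}\mathsf c_s\mathsf c_s^\top,\qquad\hat u(\mathsf c)=\mathrm{clip}\Big(\mathsf c^\top A^{-1}\sum_{s\in\mathcal S}y_s\mathsf c_s\Big),\qquad\Delta(\mathsf c)=\min\{1,\gamma\|\mathsf c\|_{A^{-1}}\}.\tag2$$
We write $\delta_t=\hat u(\mathsf c_t)-u_t$ for the pilot error.

**Lemma 4.** *(i) Given the contexts, for each $t$ we have $|\delta_t|\le\Delta(\mathsf c_t)$ with probability at least $1-2T^{-4}$.*

*(ii) If the contexts are i.i.d., $\mathcal S=\{1,\dots,n\}$ and $t>n$, then $\mathbb E\Delta(\mathsf c_t)^2\le2\gamma^2d/n$.*

For i.i.d. contexts we only need the widths to be small on average. This is why no diversity condition appears.

## 4 Local estimation sub-routine

To *play the offset* $w$ is to post $\mathrm{clip}(\hat u(\mathsf c_t)+w)$. Valuations lie in $[0,1]$ and have no atoms, so clipping does not affect the outcome. Hence $y_t=\mathbf 1\{\xi_t\ge w+\delta_t\}$ almost surely.

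Fix a smooth kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int s^jK(s)\,ds=0$ for $1\le j\le\ell$. When $\beta\le2$, take $K$ symmetric and nonnegative.

---
**Algorithm 1** Kernel estimate of the optimal offsets

**Input:** a closed interval $I\subseteq[-1,1]$, a bandwidth $h$, and pairs $(w_t,y_t)_{t\le n}$ whose offsets $w_t$ have density $1/\Lambda$ on $I+[-h,h]$.

1. For $z\in I$, set $\hat g(z)=\frac{\Lambda}{nh}\sum_{t\le n}y_tK\big(\frac{w_t-z}h\big)$.
2. Return the map $\hat z(x)\in\arg\max_{z\in I}(x+z)\hat g(z)$.

---

**Proposition 5.** *Let $1\le n\le T$ and $\frac1{4T}\le h\le1$, and fix $\delta_1,\dots,\delta_n\in[-1,1]$. Suppose all $w_t$ and $\xi_t$ are independent, and $y_t=\mathbf 1\{\xi_t\ge w_t+\delta_t\}$. Put*
$$e^2=h^{2b-2}+\frac{\Lambda\log T}{nh^3}+\frac1n\sum_{t\le n}\delta_t^2.\tag3$$
*There is a constant $C_1\ge2$ such that, with probability at least $1-T^{-3}$,*
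$$|\hat z(x)-z(x)|\le C_1\big(e+D(x)\big)\qquad\text{for all }x\in[0,1]\text{ with }z(x)\in I.\tag4$$

All contexts share the same offset density on the window. Pilot errors therefore only replace $g$ by an average of its translates, and the last term of (3) carries no factor $h^{-2}$. A price error enters the revenue quadratically, as Fan et al. (2026) also exploit. So we can dispense with the constrained least-squares refinement of LPSP.

## 5 Localizing the exploration

The map $z(\cdot)$ is Lipschitz with some constant $L_z$ (Lemma 13). Put $C_0=4C_1+L_z$. A *cell* is a dyadic interval $B\subseteq[0,1]$ of pilot indices, together with an anchor $\alpha_B\in[-1,1]$. Its search window and sampling window are
$$I_B=\{z\in[-1,1]:|z-\alpha_B|\le C_0|B|\},\qquad W_B=\{w:|w-\alpha_B|\le(C_0+1)|B|\}.$$
The *root* is $[0,1]$ with anchor $0$, so its search window is $[-1,1]$.

A *run* in $B$ applies Algorithm 1 with $I=I_B$ and $h\le|B|$, and returns a map $\hat z_B$. We call the run *valid at level* $e$ if (4) holds with that value of $e$. To *split* $B$ is to replace it by its dyadic subintervals of some common length $v\le|B|/2$. Each of them is anchored at the value of $\hat z_B$ at its midpoint.

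**Proposition 6.** *Starting from the root, suppose that every split into cells of length $v$ uses a run valid at level $v$. Consider a round with $\hat u(\mathsf c_t)\in B$.*

*(i) Playing any offset in $W_B$ loses at most $C(|B|^2+\delta_t^2)$ in expected revenue.*

*(ii) If $\hat z_B$ comes from a run valid at level $e$, playing $\hat z_B(\hat u(\mathsf c_t))$ loses at most $C(e^2+\delta_t^2)$.*

## 6 The split-then-commit algorithm and regret results

Given $M\ge2$, set $R=T^{\rho_M}$ and $n_0=\lceil\sqrt{dT}\rceil$. For $1\le m\le M-1$, set
$$n_m=\big\lceil\min\{R^{S_m},(T/R)^{1/a}\}\big\rceil,\qquad h_m=n_m^{-1/(2b+1)}.$$

---
**Algorithm 2** Split-then-commit (stopped at round $T$)

1. **Epoch 1.** Post $n_0$ prices from $\mathrm{Unif}[0,1]$. Then post $n_1$ prices $\mathrm{clip}(q_t)$ with $q_t\sim\mathrm{Unif}[-2,3]$, and update. Compute (2) from the first $n_0$ rounds. Let $\mathcal B_1$ consist of the root. Assign the other $n_1$ rounds to it, with $w_t=q_t-\hat u(\mathsf c_t)$ and $\Lambda_B=5$.
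2. **Epoch $m$, for $2\le m\le M-1$.** In each of $n_m$ rounds, find the cell $B\in\mathcal B_m$ containing $\hat u(\mathsf c_t)$. Play $w_t\sim\mathrm{Unif}(W_B)$ and assign the round to $B$, with $\Lambda_B=|W_B|$. Update at the end of the epoch.
3. **Estimation after each epoch $m\le M-1$.** In every $B\in\mathcal B_m$, do a run with bandwidth $h_m$ on the $n_B$ rounds assigned to it in this epoch. Define $e_B$ by (3) with $\Delta(\mathsf c_t)$ in place of $\delta_t$. If $n_B=0$, set $\hat z_B\equiv\alpha_B$ and $e_B=1$.
4. **Splitting after each epoch $m\le M-2$.** For each $B$, let $v$ be the smallest integer power of two with $v\ge\max\{e_B,h_{m+1}\}$. If $v\le|B|/2$, split $B$ into cells of length $v$. Otherwise keep $B$. The result is $\mathcal B_{m+1}$.
5. **Epoch $M$.** In every remaining round, play $\hat z_B(\hat u(\mathsf c_t))$ for the cell $B\in\mathcal B_{M-1}$ containing $\hat u(\mathsf c_t)$.

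---

**Theorem 7.** *For every $\beta\ge1$, every $M\ge2$ and i.i.d. contexts from any distribution, Algorithm 2 is an $M$-epoch policy with*
$$\mathrm{Regret}(T)\lesssim\big(M\,T^{\rho_M}+\sqrt{dT}\big)\log T.$$

For arbitrary contexts, we instead update whenever a cell has collected a preset number of samples. This variant is Algorithm 3 in Appendix F.

**Theorem 8.** *For every $\beta\ge1$, every $M\ge\max\{4,\,2d\log_2(1+TC_{\mathsf c}^2)\}$ and every context sequence, Algorithm 3 is an $M$-epoch policy with*
$$\mathrm{Regret}(T)\lesssim\Big(T^{\rho_*}+T^{\frac{2b+1}{4b-1}}M^{-\frac{4b-4}{4b-1}}+\sqrt{dT}\Big)\log^2T.$$

**Theorem 9.** *Fix $\beta\ge1$. There are values of the constants in Assumptions 1–3, depending only on $\beta$, for which the following holds with $d=1$ and $\theta_*$ known. For $2\le M\le T$, every $M$-epoch policy has*

*(i) $\mathrm{Regret}(T)\gtrsim T^{\rho_*}$ on some instance with i.i.d. contexts;*

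*(ii) $\mathrm{Regret}(T)\gtrsim M^{-2b}\,T^{1/S_M}$ on some instance with i.i.d. contexts;*

*(iii) $\mathrm{Regret}(T)\gtrsim T^{\frac{2b+1}{4b-1}}M^{-\frac{4b-4}{4b-1}}$ on some instance with a deterministic context sequence.*

The rate in (i) is due to Wang & Chen (2025) for $\beta=2$ and to Fan et al. (2026) for $\beta>2$. We include a proof because it takes only a few lines once (ii) and (iii) are set up.

**Corollary 10.** *For fixed $d$ and i.i.d. contexts, the minimax regret of $M$-epoch policies over this class is $\tilde\Theta(T^{\rho_M})$. For $\beta>2$, the least number of epochs that gives regret $\tilde{\mathcal O}(T^{\rho_*})$ is*
$$M_*(\beta)=1+\left\lceil\log\frac{2\beta-1}{2\beta-4}\Big/\log\frac{2\beta+1}{2\beta-2}\right\rceil.$$
*We always have $M_*(\beta)\ge3$, with equality exactly when $\beta\ge5/2$. For $1\le\beta\le2$, the least number is $(1+o(1))\log\log T/\log(5/2)$.*

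**Remark 11** (Why finitely many epochs suffice)**.** Exploring for $n$ rounds at radius $n^{-1/(2\beta+1)}$ costs $n^{\frac{2\beta-1}{2\beta+1}}$. Han et al. (2026, Remark 12) observe that this is too much when $n\asymp T$ and $\beta>2$, so they thin out the exploration. We keep it at full intensity and stop it early. Balancing its cost against the later loss $Tn^{-a}$ gives $n=T^{\frac{2\beta+1}{4\beta-3}}=o(T)$.

The earlier epochs then only have to locate the optimal offsets to within the exploration radius $h$. This is much coarser than the final accuracy $h^{\beta-1}$. For $\beta\ge5/2$, one epoch of uniform prices is enough. At $\beta=2$ the two scales coincide, and the number of epochs diverges.

**Remark 12** (General utilities)**.** With $M=3$, a mean-square pilot guarantee is enough, whereas the general-utility result of Fan et al. (2026) uses a sup-norm guarantee. Let $u_t=\mu(\mathsf c_t)$. Suppose that $n_0$ uniform prices yield a $[0,1]$-valued $\hat u$ with $\mathbb E_{\mathsf c}(\hat u-\mu)^2\le\eta^2$, with probability $1-1/T$.

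By Bernstein's inequality, $2\eta^2+C\log T/n_1$ can replace the last term of (3) in epoch 1. The levels $e_B$ of epoch 2 are never used by the algorithm, so the analysis may define them by (3) itself. Appendix E then gives regret $\lesssim n_0+T\eta^2+T^{\rho_3}\log T$.

**On the dependency on $d$.** Our lower bounds concern $T$ and $M$. We do not claim that the term $\sqrt{dT}$ is optimal, and Theorem 8 does not cover $M\ll d\log T$.

**Future directions.** Our schedules use the value of $\beta$, and our localization uses Assumption 3. We leave open the exact epoch trade-off when either is unavailable.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

E. Belitser, S. Ghosal, and H. van Zanten. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Annals of Statistics*, 2012.

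J. Chai, Y. Duan, J. Fan, and K. Wang. Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207, 2026.

W. C. Cheung, D. Simchi-Levi, and H. Wang. Dynamic pricing and demand learning with limited price experimentation. *Operations Research*, 2017.

J. Fan, Y. Guo, and M. Yu. Policy optimization using semiparametric models for dynamic pricing. *JASA*, 2024.

Y. Fan, Y. Han, J. Lv, X. Xu, and Z. Zhou. Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411, 2026.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

X. Gong, Z. Zhang, Z. Miao, and J. Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142, 2026.

Y. Han, X. Xu, Y. Wen, Y. Han, I. Lobel, and Z. Zhou. Semi-parametric contextual pricing with general smoothness. *ICLR*, 2026.

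R. Jiang and C. Ma. Batched nonparametric contextual bandits. arXiv preprint, 2024.

R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 1990.

Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021.

M. Tullii, S. Gaucher, N. Merlis, and V. Perchet. Improved algorithms for contextual dynamic pricing. *NeurIPS*, 2024.

Y. Wang and B. Chen. Tight regret bounds in contextual pricing with semi-parametric demand learning. SSRN 5133677, 2025.

## A Other related works

**Dynamic Pricing.** Chai et al. (2026) obtain the exponent $\max\{\frac12,\frac3{2\beta+1}\}$ with doubling stages. They require the index to have a suitably regular density, which we do not assume. Cheung et al. (2017) limit the number of price changes in a non-contextual model with finitely many candidate demand curves.

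**Batched Bandits.** Schedules of the form $n_{m+1}=Rn_m^a$ come from Perchet et al. (2016). The pigeonhole step for data-dependent update times follows Gao et al. (2019). Jiang & Ma (2024) refine context bins between batches for finitely many arms, and obtain exponents of the form $\frac{1-a}{1-a^M}$. In these problems the optimal rate takes about $\log\log T$ batches. Ruan et al. (2021) separate stochastic from adversarial contexts in linear bandits with limited adaptivity.

**Locating a Maximum.** Smoothing with a higher-order kernel at a radius larger than the target accuracy goes back to Polyak & Tsybakov (1990). Belitser et al. (2012) show that, for smooth enough regression functions, two sampling stages estimate the maximizer at the sequential rate. This is the closest precedent for Remark 11. It concerns the estimation error of a single maximizer, with no contexts and no charge for exploring.

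## B Proof of Lemma 4

(i) Given the contexts, the $y_s$ with $s\in\mathcal S$ are independent. Their means are $\mathbb E(u_s+\xi_s)=u_s$. Before clipping, the error at $\mathsf c$ is
$$\sum_{s\in\mathcal S}\mathsf c^\top A^{-1}\mathsf c_s\,(y_s-u_s)-\mathsf c^\top A^{-1}\theta_*.$$
The squared weights sum to at most $\|\mathsf c\|_{A^{-1}}^2$. By Hoeffding's inequality, the sum exceeds $\sqrt{2\log T}\,\|\mathsf c\|_{A^{-1}}$ in absolute value with probability at most $2T^{-4}$. The last term is at most $C_\theta\|\mathsf c\|_{A^{-1}}$ in absolute value. Since $u_t\in[0,1]$, clipping does not increase the error and caps it at $1$.

(ii) Let $q=\|\mathsf c_t\|_{A^{-1}}^2$. Then
$$\Delta(\mathsf c_t)^2\le\gamma^2\min\{1,q\}\le\frac{2\gamma^2q}{1+q}=2\gamma^2\|\mathsf c_t\|^2_{(A+\mathsf c_t\mathsf c_t^\top)^{-1}}.$$
The $n+1$ squared norms of $\mathsf c_1,\dots,\mathsf c_n,\mathsf c_t$ in this metric are exchangeable and sum to at most $d$. □

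## C Proof of Proposition 5

Write $f_u(z)=(u+z)g(z)$. Note that $g$ is $L_g$-Lipschitz for every $\beta\ge1$.

**Lemma 13.** *For $u\in U$ and $|z|\le3$, we have $f_u(z(u))-f_u(z)\asymp(z-z(u))^2$. Moreover, $z(\cdot)$ is Lipschitz on $[0,1]$.*

*Proof.* If $u+z\in[0,1]$, the first claim is Assumption 3. For the other case, let $V=f_u(z(u))$. One of the prices $0,1$ is at distance at least $1/2$ from $p^\star(u)$, so $V\ge\sigma_r/8$. Also $V\le p^\star(u)$. Since $g(1-u)=0$, we have $V\le g(z(u))\le L_g(1-p^\star(u))$. Thus $p^\star(u)$ is bounded away from $0$ and $1$. If $u+z\notin[0,1]$, then $f_u(z)\in[-3,0]$, so both sides of the claim lie between positive constants.

For $u,u'\in U$, add the lower bounds for $f_u$ at $z(u')$ and for $f_{u'}$ at $z(u)$. This gives
$$(z(u)-z(u'))^2\lesssim(u-u')\big(g(z(u))-g(z(u'))\big)\le L_g|u-u'|\,|z(u)-z(u')|.$$
Projection onto $U$ is 1-Lipschitz, so the second claim follows. □

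**Stochastic error.** Put $\nu=\Lambda\log T/(nh)$. Since $\Lambda\ge2h$, we have $\nu\ge1/T$. If $\nu>1$, then $e\ge1$ and (4) is trivial. So assume $\nu\le1$. For $z\in I$,
$$\bar g(z):=\mathbb E\hat g(z)=\frac1n\sum_t\int K(s)\,g(z+hs+\delta_t)\,ds.$$
Both $\hat g(z)$ and $h\hat g'(z)$ are averages of $n$ independent terms whose magnitudes and second moments are at most $C\Lambda/h$. Apply Bernstein's inequality on a grid of mesh $T^{-4}$. As $\Lambda/h\le T$, we have $|\hat g'|,|\hat g''|\lesssim T^3$, so the discretization error is $\mathcal O(1/T)$. Hence, with probability at least $1-T^{-3}$,
$$\sup_I|\hat g-\bar g|\lesssim\sqrt\nu,\qquad\sup_I|\hat g'-\bar g'|\lesssim\sqrt\nu/h\le e.\tag5$$
Fix $x$ with $z(x)\in I$. Let $u$ be the point of $U$ nearest to $x$, and write $z_0=z(u)$ and $\hat z=\hat z(x)$.

**Case $\beta>2$.** Both $g$ and $g'$ are Lipschitz. Taylor's theorem and the moment conditions on $K$ give
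$$|\bar g-g|+|\bar g'-g'|\lesssim h^{\beta-1}+\frac1n\sum_t|\delta_t|\lesssim e.$$
Let $F(z)=(x+z)\hat g(z)-f_u(z)$. On $I$,
$$|F'|=\big|\hat g-g+(x+z)(\hat g'-g')+(x-u)g'\big|\lesssim e+D(x).$$
Since $\hat z$ maximizes $f_u+F$ on $I$ and $z_0\in I$,
$$(\hat z-z_0)^2\lesssim f_u(z_0)-f_u(\hat z)\le F(\hat z)-F(z_0)\lesssim(e+D(x))\,|\hat z-z_0|.$$
This is (4).

**Case $\beta\le2$.** Now $b=2$ and $K\ge0$. So $\bar g(z)=\mathbb E g(z+\zeta)$ for a random variable $\zeta$ with $|\zeta|\le2$ and $\mathbb E\zeta^2\le2e^2$. We have the identity
$$(x+z)\bar g(z)=\mathbb E\big[f_u(z+\zeta)+(x-u-\zeta)\,g(z+\zeta)\big].$$
By Lemma 13 and the Lipschitz property of $g$,
$$\begin{aligned}(x+z_0)\bar g(z_0)-(x+z)\bar g(z)&\ge c\,\mathbb E(z-z_0+\zeta)^2-C\,\mathbb E\zeta^2-L_g|z-z_0|\,\mathbb E|x-u-\zeta|\\&\ge\tfrac c4(z-z_0)^2-C'\big(e^2+D(x)^2\big).\end{aligned}$$
At $z=\hat z$, (5) and the optimality of $\hat z$ bound the left side by $C\sqrt\nu$. Finally, $\sqrt\nu\le h^2+\nu/h^2\le e^2$, which gives (4). □

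## D Proof of Proposition 6

Call a cell *near* if $\mathrm{dist}(B,U)\le|B|$, and *far* otherwise. The root is near, and so is the parent of any near cell.

**Near cells.** We show by induction that $z(x)\in I_B$ for every near $B$ and every $x\in B$. This holds at the root. Suppose it holds for $B$, and let $B'$ be a child of $B$. Applying (4) at the midpoint of $B'$ gives, for all $x\in B'$,
$$|\alpha_{B'}-z(x)|\le C_1\big(2|B'|+D(x)\big)+L_z|B'|.\tag6$$
If $B'$ is near, then $D(x)\le2|B'|$, and the right side is at most $C_0|B'|$. This completes the induction.

For a near cell $B$ and $x\in B$, it follows that $|w-z(x)|\lesssim|B|$ for all $w\in W_B$. It also follows that (4) applies to $\hat z_B(x)$.

**Far cells.** Let $B$ be far and $x\in B$. Let $B'$ be the first far cell on the path from the root to $B$. Its parent is near and $|B'|<D(x)$, so (6) gives $|\alpha_{B'}-z(x)|\lesssim D(x)$.

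Each anchor lies in its parent's search window, and lengths at least halve along the path. So every point of $W_B$ is within $(2C_0+1)|B'|$ of $\alpha_{B'}$. Therefore $|w-z(x)|\lesssim D(x)$ for all $w\in W_B$, including $w=\hat z_B(x)$.

**Revenue.** Take $x=\hat u(\mathsf c_t)$, so that $D(x)\le|\delta_t|$. The price posted with offset $w$ is within $|w-z(x)|+(1+L_z)|\delta_t|$ of $p^\star(u_t)$. Both claims now follow from the upper inequality in Assumption 3. □

## E Proof of Theorem 7

**A good event.** The bandwidths $h_m$ are nonincreasing, so every cell of $\mathcal B_m$ has length at least $h_m$. Thus, for $m\ge2$, the offsets in $B$ have density $1/\Lambda_B$ on $I_B+[-h_m,h_m]$. In epoch 1 they have density $1/5$ on $[-2,2]$.

Condition on the contexts, the first $n_0$ rounds and all earlier epochs. This fixes the cells, the assignments and the $\delta_t$, so Proposition 5 applies to each run with $n_B\ge1$. Epoch $m$ has at most $n_m$ such runs. Empty runs are valid at level $1$ because $C_1\ge2$.

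Together with Lemma 4(i), this shows that with probability at least $1-3T^{-2}$:

- $|\delta_t|\le\Delta(\mathsf c_t)$ for all $t$;
- every run is valid at level $e_B$.

Proposition 6 applies on this event. Its complement adds at most $1$ to the regret.

**The average error level.** Fix $m\le M-1$, and condition on the pilot and on $\mathcal B_m$. For a fresh context $\mathsf c$, let $P_B=\mathbb P(\hat u(\mathsf c)\in B)$. Then $n_B\sim\mathrm{Bin}(n_m,P_B)$, so
$$P_B\,\mathbb E\frac{\mathbf 1\{n_B\ge1\}}{n_B}\le P_B\,\mathbb E\frac2{n_B+1}\le\frac2{n_m},\qquad P_B\,\mathbb P(n_B=0)\le\frac1{n_m}.$$
Given $n_B\ge1$, the average of $\Delta(\mathsf c_t)^2$ over the rounds of $B$ has mean $\mathbb E[\Delta(\mathsf c)^2\mid\hat u(\mathsf c)\in B]$.

The cells partition $[0,1]$. Hence $\sum_B\Lambda_B\lesssim1$, and there are at most $1/h_m$ cells. Summing over cells, removing the conditioning and using Lemma 4(ii), we get
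$$\mathbb E\sum_{B\in\mathcal B_m}P_Be_B^2\lesssim h_m^{2b-2}+\frac{\log T}{n_mh_m^3}+\mathbb E\Delta(\mathsf c)^2+\frac1{n_mh_m}\lesssim\Big(n_m^{-a}+\frac d{n_0}\Big)\log T.\tag7$$

**Regret per round.** A cell of $\mathcal B_m$ contained in $B\in\mathcal B_{m-1}$ has length at most $2\max\{e_B,h_m\}$, whether or not $B$ was split. By Proposition 6(i) and (7), a round of epoch $m\in\{2,\dots,M-1\}$ has expected loss
$$\lesssim h_m^2+\big(n_{m-1}^{-a}+d/n_0\big)\log T.$$
By Proposition 6(ii) and (7), a round of epoch $M$ has expected loss $\lesssim(n_{M-1}^{-a}+d/n_0)\log T$.

**Summation.** Epoch 1 costs at most $n_0+n_1\lesssim\sqrt{dT}+R$. The terms involving $d/n_0$ total $\mathcal O(\sqrt{dT}\log T)$. Let $\bar n=(T/R)^{1/a}$. Since $R\ge T^{\rho_*}$, we have $\bar n\le T^{\frac{2b+1}{4b-3}}\le T$. The remaining terms are bounded as follows.

- We have $n_mh_m^2\le(2\bar n)^{\frac{2b-1}{2b+1}}\le2T^{\rho_*}\le2R$.
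- If $n_{m-1}\ge\bar n$, then $n_mn_{m-1}^{-a}\le T\bar n^{-a}=R$. Otherwise $n_{m-1}\ge R^{S_{m-1}}$, and $S_m=1+aS_{m-1}$ gives $n_mn_{m-1}^{-a}\le2R$.
- Since $R^{S_M}\ge T$, we have $R^{S_{M-1}}\ge\bar n$. Hence $n_{M-1}\ge\bar n$ and $Tn_{M-1}^{-a}\le R$.

Adding over the $M$ epochs proves the theorem. □

## F Proof of Theorem 8

The pilot below combines the selective exploration of Tullii et al. (2024) with the determinant-doubling rule of Abbasi-Yadkori et al. (2011).

Let $\eta=(d/T)^{1/4}$. If $\eta>1/2$, any fixed price meets the bound, so assume $\eta\le1/2$. Let $v\le1$ be the smallest integer power of two with
$$v\ge\max\big\{4/M,\ 2\eta,\ T^{-1/(4b-3)}\big\}.\tag8$$
Put $h_*=(v^2/T)^{1/(4b-1)}$. By (8), $h_*\le v$. Give each cell a bandwidth $h_B$ and a quota $n_B$:

- If $|B|>v$, set $h_B=|B|/4$ and $n_B=\lceil16|W_B|\log T/(h_B^3|B|^2)\rceil$.
- If $|B|=v$, set $h_B=h_*$ and $n_B=\lceil vh_*^{-2b-1}\rceil$.

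---
**Algorithm 3** Split-then-commit for arbitrary contexts

Start with the root cell, with $A=\bar A=I_d$, and with the pilot (2) computed from no data. In each round:

1. If $\Delta(\mathsf c_t)>\eta$, this is a *pilot round*. Post a uniform price and add $\mathsf c_t\mathsf c_t^\top$ to $A$. If now $\det A>2\det\bar A$, then update, set $\bar A=A$, and recompute (2) from all pilot rounds.
2. Otherwise, let $B$ be the current cell containing $\hat u(\mathsf c_t)$.
   - If $B$ is committed, play $\hat z_B(\hat u(\mathsf c_t))$.
   - If not, play $w_t\sim\mathrm{Unif}(W_B)$. When $B$ has collected $n_B$ such rounds, update and do a run with bandwidth $h_B$ and $\Lambda=|W_B|$. Then split $B$ in half if $|B|>v$, and mark it committed if $|B|=v$.

---

**Number of updates.** Since $\det A\le(1+TC_{\mathsf c}^2)^d$, step 1 updates at most $M/2$ times. At most $2/v-1\le M/2-1$ cells are created, and each triggers at most one update.

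**Pilot rounds.** At the start of a round, $A\succeq\bar A$ and $\det A\le2\det\bar A$, which together imply $A\preceq2\bar A$. Each pilot round therefore multiplies $\det A$ by
$$1+\|\mathsf c_t\|^2_{A^{-1}}\ge1+\eta^2/(2\gamma^2).$$
So the number of pilot rounds is $\mathcal O(d\gamma^2\eta^{-2}\log T)=\mathcal O(\sqrt{dT}\log^2T)$.

**Validity.** The pilot rounds and the times at which (2) is recomputed depend only on the contexts. By Lemma 4(i), with probability at least $1-2T^{-3}$ we have $|\delta_t|\le\eta$ in every other round.

Now condition on the contexts and on the data of all pilot rounds. This fixes every pilot index, and hence the set of rounds collected by each cell. An anchor depends only on rounds collected by the cell's ancestors. So Proposition 5 applies to each of the at most $T$ runs.

Outside an event of probability $3T^{-2}$, the following holds.

- If $|B|>v$, each term of (3) is at most $|B|^2/16$. The run is thus valid at level $|B|/2$, as Proposition 6 requires.
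- If $|B|=v$, the run is valid at a level $e$ with $e^2\lesssim h_*^{2b-2}\log T+\eta^2$.

**Regret.** The terms $\delta_t^2$ and $\eta^2$ in Proposition 6 total $\mathcal O(T\eta^2)=\mathcal O(\sqrt{dT})$. The other terms are as follows.

- Sampling in a cell with $|B|>v$ costs $\mathcal O(|B|^{-2}\log T)$. These costs sum to $\mathcal O(v^{-3}\log T)$, and $v^{-3}\le T^{3/(4b-3)}\le T^{\rho_*}$.
- Sampling in all cells of length $v$ costs $\mathcal O(v^2h_*^{-2b-1})=\mathcal O(Th_*^{2b-2})$.
- Committed rounds cost $\mathcal O(Th_*^{2b-2}\log T)$.

Finally,
$$Th_*^{2b-2}=T^{\frac{2b+1}{4b-1}}v^{\frac{4b-4}{4b-1}}\le Tv^2.$$
According to which term of (8) is largest, this is of order at most $T^{\frac{2b+1}{4b-1}}M^{-\frac{4b-4}{4b-1}}$, $\sqrt{dT}$ or $T^{\rho_*}$. □

## G Proof of Theorem 9

### G.1 A family of instances

Take $\theta_*=1$ and $U=[\frac38,\frac12]$. Let $g_0$ be the tail of the sum of two independent variables. The first is uniform on $[-\frac14,\frac14]$, and the second has a smooth symmetric density supported on $[-\frac1{16},\frac1{16}]$. Then:

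- $g_0(z)=\frac12-2z$ for $|z|\le\frac3{16}$;
- $g_0(z)\le\frac12-2z$ for $z<-\frac3{16}$;
- $g_0(z)\le\frac18$ for $z>\frac3{16}$.

For $|z|\le\frac3{16}$, the revenue under $g_0$ is $\frac12(u+\frac14)^2-2(z-\frac18+\frac u2)^2$. Its peak lies in $J=[-\frac18,-\frac1{16}]$ and has height at least $\frac{25}{128}$. Every feasible offset with $|z|>\frac3{16}$ loses at least $\frac1{128}$.

Partition $J$, from left to right, into intervals $J_i$ with midpoints $z_i$ and lengths $2h_i$. Let $x_i=\frac14-2z_i\in U$, the context whose optimal offset under $g_0$ is $z_i$. Fix a smooth odd $\varphi$ supported in $(-1,1)$, with $\varphi'(0)=1$ and $|\varphi(s)|\le|s|$. For signs $\omega_i\in\{\pm1\}$, put
$$g_\omega(z)=g_0(z)+\tau\sum_i\omega_ih_i^b\,\varphi\Big(\frac{z-z_i}{h_i}\Big).$$
The small constant $\tau>0$ is chosen last. The constants $c,C$ below do not depend on it.

The bumps have disjoint supports and integrate to zero. Their sum has $b$-Hölder norm and $C^2$ norm $\mathcal O(\tau)$. For small $\tau$, each $g_\omega$ is therefore a tail function satisfying Assumptions 1 and 2.

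Its revenue has second derivative in $[-5,-3]$ on $|z|\le\frac3{16}$, and its peak moves by $\mathcal O(\tau)$. Feasible offsets outside that range still lose at least $\frac1{256}$. Hence Assumption 3 holds with absolute constants.

For the context $x_i$, the revenue has slope $\omega_i\tau(\frac14-z_i)h_i^{b-1}$ at $z_i$. Its optimal offset $z_i^\omega$ thus satisfies
$$\tfrac1{16}\tau h_i^{b-1}\le\omega_i(z_i^\omega-z_i)\le\tfrac18\tau h_i^{b-1}.\tag9$$

### G.2 A testing bound

Draw $\omega$ uniformly. From now on, $\mathbb P$ and $\mathbb E$ include this draw, and $\bar R$ is the regret averaged over $\omega$. Let $Z_t=p_t-\mathsf c_t$. Let $\lambda_t$ be the time of the last update before round $t$, or $0$ if there is none. Define
$$\mathcal I_i(s)=h_i^{2b-2}\,\mathbb E\sum_{k\le s}(Z_k-z_i)^2\mathbf 1\{Z_k\in J_i\}\le h_i^{2b}\,\mathbb E\,\#\{k\le s:Z_k\in J_i\}.\tag{10}$$

**Lemma 14.** *Suppose the contexts are independent across rounds and take values in $\{x_i\}$. For any deterministic times $s_i\le T$, round $t$ contributes to $\bar R$ at least*
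$$c\tau^2\sum_i\mathbb P(\mathsf c_t=x_i)\,h_i^{2b-2}\Big[\mathbb P(\lambda_t\le s_i)-C\tau\sqrt{\mathcal I_i(s_i)}\Big]_+.$$

*Proof.* This is a version of Assouad's argument. Fix $i$. Let $H$ consist of the seed, the contexts before round $t$, and the outcomes up to time $\min\{s_i,t-1\}$.

From $H$ we can simulate the policy up to round $t$, or until it first requests an update later than $s_i$. So $H$ determines the event $\{\lambda_t\le s_i\}$. On that event, $H$ also determines the offset that the policy would use if $\mathsf c_t=x_i$. Divide the event into $E_{+1}$, where this offset is at most $z_i$, and $E_{-1}$, where it is larger.

By (9), the loss on $E_{\omega_i}\cap\{\mathsf c_t=x_i\}$ is at least $c\tau^2h_i^{2b-2}$. The context $\mathsf c_t$ is independent of $(\omega,H)$, so it remains to bound $\mathbb P(E_{\omega_i})$ from below.

Let $\omega'$ be $\omega$ with its $i$-th sign reversed, and let $Q_\omega$ be the law of $H$ under $g_\omega$. Then
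$$Q_\omega(E_{\omega_i})+Q_{\omega'}(E_{-\omega_i})\ge Q_\omega(\lambda_t\le s_i)-\mathrm{TV}(Q_\omega,Q_{\omega'}).$$
The two tails agree outside $J_i$. On $J_i$ they lie in $[\frac12,\frac78]$ and differ by at most $2\tau h_i^{b-1}|z-z_i|$. By the chain rule, the average of $\mathrm{KL}(Q_\omega\|Q_{\omega'})$ over $\omega$ is at most $C\tau^2\mathcal I_i(s_i)$. Averaging the last display and using the inequalities of Pinsker and Jensen gives
$$2\,\mathbb P(E_{\omega_i})\ge\mathbb P(\lambda_t\le s_i)-C\tau\sqrt{\mathcal I_i(s_i)}.$$
Summing over $i$ proves the lemma. □

### G.3 The three bounds

**Part (i).** Use $N=\lceil T^{1/(4b-3)}\rceil$ equal intervals, so that $h_i=h=1/(32N)$. Draw contexts uniformly from $\{x_i\}$, and take $s_i=T$.

If $\mathsf c_k=x_j$ and $Z_k\in J_i$, then by (9),
$$(Z_k-z_i)^2\le(Z_k-z_j)^2\le2(Z_k-z_j^\omega)^2+2h^{2b-2}.$$
Assumption 3 now gives $\sum_i\mathcal I_i(T)\le Ch^{2b-2}(\bar R+Th^{2b-2})$.

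So either $\bar R\ge Th^{2b-2}$, or $\frac1N\sum_i\mathcal I_i(T)\le CTh^{4b-4}/N\le C$. In the second case, Jensen's inequality shows that the brackets in Lemma 14 average at least $1/2$ for small $\tau$. In both cases, $\bar R\gtrsim Th^{2b-2}\asymp T^{\rho_*}$.

**Part (ii).** We place all $M$ relevant scales in one prior, so that the policy cannot tailor its update times to the scale.

Let $T_m=T^{S_m/S_M}$ for $0\le m\le M$, where $S_0=0$. Cut $J$ into $M$ equal parts, indexed by $m=0,\dots,M-1$. Cut part $m$ into $N_m=\lceil T_m^{1/(2b+1)}\rceil$ equal intervals. Each of these has $h_i=1/(32MN_m)$. Give it $s_i=T_m$ and context probability $1/(MN_m)$.

Let $0=t_0\le t_1\le\dots\le t_M=T$, where $t_1,\dots,t_{M-1}$ are the update times and unused updates are placed at $T$. Let $\hat m$ be the least $m$ with $t_{m+1}\ge T_{m+1}$. It exists because $t_M=T_M$. Every round $t\le T_{\hat m+1}$ has $\lambda_t\le t_{\hat m}\le T_{\hat m}$.

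Some fixed $m$ has $\mathbb P(\hat m=m)\ge1/M$. For this $m$,
$$\mathbb P(\lambda_t\le T_m)\ge1/M\qquad\text{for all }t\le T_{m+1}.$$
By (10), the average of $\mathcal I_i(T_m)$ over part $m$ is at most $(MN_m)^{-2b}T_m/N_m\le M^{-2}$. For small $\tau$, the brackets of part $m$ therefore average at least $1/(2M)$. Summing Lemma 14 over $t\le T_{m+1}$ gives
$$\bar R\gtrsim T_{m+1}\cdot\frac1M\cdot(MN_m)^{-(2b-2)}\cdot\frac1M\gtrsim M^{-2b}\,T_{m+1}T_m^{-a}=M^{-2b}\,T^{1/S_M}.$$

**Part (iii).** Let $N=\lceil(TM^2)^{1/(4b-1)}\rceil$, which is at most $T$. If $N<4M$, then $M\gtrsim T^{1/(4b-3)}$ and the claimed bound is $\mathcal O(T^{\rho_*})$. It then follows from (i) by fixing a worst realization of the contexts. So assume $N\ge4M$.

Use $N$ equal intervals, with $h=1/(32N)$, and let the contexts sweep through them. Block $i$ consists of $k=\lfloor T/N\rfloor$ consecutive rounds with context $x_i$. Any leftover rounds use $x_N$. Put $L=\lfloor N/(4M)\rfloor\ge1$ and $s_i=(i-L)_+k$.

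Call a block $i>L$ *stale* if no update occurs in $(s_i,ik]$. Every round of a stale block has $\lambda_t\le s_i$. One update prevents at most $L$ blocks from being stale. So on every sample path, at least $N-ML\ge3N/4$ blocks are stale.

Information about $\omega_i$ gathered by time $s_i$ is expensive. A round $t\le s_i$ has a context $x_j$ with $j\le i-L$. If $Z_t\in J_i$, then by (9),
$$|Z_t-z_j^\omega|\ge2Lh-h-h/8\ge Lh/2\ge c/M,$$
so the round loses at least $c/M^2$. The $J_i$ are disjoint, and (10) gives $\sum_i\mathcal I_i(s_i)\le Ch^{2b}M^2\bar R$.

So either $\bar R\ge Th^{2b-2}$, or $\frac1N\sum_i\mathcal I_i(s_i)\le CTM^2h^{4b-2}/N\le C$. In the second case, summing Lemma 14 over all blocks yields
$$\bar R\ge c\tau^2kh^{2b-2}\big(\tfrac34N-C\tau N\big).$$
For small $\tau$, both cases give $\bar R\gtrsim Th^{2b-2}\asymp T^{\frac{2b+1}{4b-1}}M^{-\frac{4b-4}{4b-1}}$.

In each part, some $\omega$ has regret at least $\bar R$. □

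## H Proof of Corollary 10

Since $S_M=1+aS_{M-1}$ and $1-a=\frac3{2b+1}$,
$$\frac1{S_M}\le\rho_*\iff S_{M-1}\ge\frac{2b+1}{2b-1}\iff a^{M-1}\le\frac{2b-4}{2b-1}.$$
The middle condition fails for $M=2$. For $M=3$ it reads $(4b-1)(2b-1)\ge(2b+1)^2$, that is, $b\ge5/2$.

Let $\beta>2$. The last condition is then $M\ge M_*(\beta)$. Theorem 7, run with $\min\{M,M_*\}$ epochs, matches Theorem 9(i)–(ii). For $M<M_*$, the exponent $\rho_M$ is strictly larger than $\rho_*$.

Let $\beta\le2$. Then $a=2/5$ and
$$\tfrac35(1+a^M)\le\rho_M\le\tfrac35(1+2a^M).$$
With $M_0=\max\{2,\lceil\log\log T/\log(5/2)\rceil\}$, we get $T^{\rho_{M_0}}\lesssim T^{3/5}$. Theorem 7, run with $\min\{M,M_0\}$ epochs, again matches Theorem 9 up to logarithms.

Finally, suppose $M\le M_0$ epochs give regret $\tilde{\mathcal O}(T^{3/5})$. Theorem 9(ii) then forces $a^M\log T=\mathcal O(\log\log T)$, so $M\ge(1-o(1))M_0$. □
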